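# A cube-root law for conservative variance estimation under interference and complex designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative design-based variance estimator targets an estimable upper bound on the variance. The best bound depends on whether the experimenter cares about average or worst-case performance, and we ask how strongly these risk preferences can conflict. Either one is cheap alone: every experiment has a bound within a factor two of the variance on average, and another that matches it in the worst case. We show that satisfying all preferences at once costs a factor of order $\Delta^{1/3}$, where $\Delta$ is the largest number of potential outcomes that are never observed together with a given one. For every design, exposure mapping and linear estimator, we construct one bound that achieves this factor in all unitarily invariant norms. A matching lower bound holds even without interference. If the worst case must stay within a constant factor, the sharp cost on average rises to $\Delta^{1/2}$. No Schatten $p$-norm objective with finite $p$ guarantees the cube root, but a different convex objective does.

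## 1 Introduction

In the design-based approach to experiments, the variance of an estimator is determined by the randomization and by fixed potential outcomes. It involves products of outcomes that no assignment reveals together, so experimenters estimate an upper bound instead. Interference and dependent assignments create many such products and many candidate bounds.

Harshaw, Middleton and Sävje (2021), henceforth HMS, select a bound by convex optimization. For an experimenter without background information, they propose minimizing a Schatten $p$-norm of the bound's coefficient matrix, with $p$ expressing a risk preference. The choice $p=1$ minimizes the average of the bound over outcome vectors of a given length, and $p=\infty$ minimizes its maximum. Their theory shows that the selected bounds are valid and, for finite $p$, admissible. It does not say how large they are.

In this paper, we ask how much is at stake in the choice of $p$. Is there always one bound that is nearly optimal for every risk preference? The answer is governed by the *conflict degree* $\Delta$, the largest number of potential outcomes that are never observed together with a given one.

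The paper makes two main contributions. The first, in Section 5.1, is an explicit bound whose norm is at most $23\Delta^{1/3}$ times that of the true variance, simultaneously for all unitarily invariant norms. It requires no assumptions on the design, the exposure probabilities or the linear estimator. For the Aronow–Samii bound, the corresponding factor can exceed $\Delta$.

The second, in Section 5.2, is a proof that the cube root is optimal. We exhibit experiments where the average and the worst case can each be matched almost exactly, but every bound misses one of them by a factor of at least $\Delta^{1/3}/2$.

Among the further results, Section 5.3 gives the sharp cost of putting the worst case first. Section 6 shows that intermediate Schatten norms can be poor compromises even when a good compromise exists.

## 2 Illustration and Preview of Main Results

Consider 512 students cross-classified by ten factors with eight levels each. The classification can be arranged so that each level contains 64 students and any two students agree on either zero or two factors. The experimenter draws a factor and a level at random and treats those 64 students. There is no interference, and the average effect is estimated by the Horvitz–Thompson estimator $\hat\tau$. Two students who agree on no factor are never treated together, which makes the variance hard to bound.

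One estimable bound is the second moment $\mathrm E[\hat\tau^2]$. Its average over outcome vectors of unit length is only 1.28 times the average variance, but its maximum is 19.6 times the maximum variance. Another is the smallest valid multiple of the sum of squared potential outcomes. Its maximum equals the maximum variance, but its average is 14.6 times too large.

Optimization cannot combine the strengths of these two bounds. For every valid quadratic bound, the two factors sum to at least seven. In larger versions of the experiment with $n$ students, they sum to at least $n^{1/3}-1$. Our main result says that, up to a constant, no experiment is worse.

**Theorems 1 and 2 (informal).** *Every experiment has an admissible bound that is within a factor $O(\Delta^{1/3})$ of optimal for all risk preferences at once. The exponent cannot be reduced.*

## 3 Related Work

Conservative variance estimation goes back to Neyman (1923). Mukerjee, Dasgupta and Rubin (2018) treat general designs, and Aronow and Samii (2017) handle interference by bounding each unobservable product separately. HMS introduce the class of bounds and the norm objectives that we study.

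Later work has produced bounds with particular strengths. Kandiros et al. (2024) introduce conflict graphs and bound the variance through an operator norm. Chattopadhyay and Imbens (2024) use imputation, and Park and Wager (2026) use a jackknife. Klosin and Roth (2026) build an admissible bound from the components of the graph of unobservable pairs, and they find that it can outperform norm-optimized bounds when effects are homogeneous. Gao and Ding (2023) and Yap (2026) remove the negative eigenvalues of a kernel matrix, a device that we borrow in one step.

Yap (2026) is closest to our question. He gives conditions under which eigenvalue truncation is optimal for three criteria at once, in a model with unknown means and covariances. To our knowledge, no earlier work quantifies the conflict between the objectives of HMS.

Our tools also have precedents outside causal inference. Solutions that are good in all norms at once have been studied in scheduling (Azar et al., 2004) and for approximation by triangular matrices (Pisier, 1992). Our lower bounds use classical orthogonal arrays, maximal arcs and their strongly regular graphs (Bush, 1952; Denniston, 1969; Calderbank and Kantor, 1986). What matters is that these graphs are dense and have small second eigenvalues. A cube root also appears in the extremal theory of such eigenvalues (Balla, 2021; Räty, Sudakov and Tomon, 2023).

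## 4 Variance Bounds and Their Inflation

### 4.1 Preliminaries

We use the framework of HMS. With correctly specified exposures, a linear estimator can be written as $\hat\tau=n^{-1}V^\top\theta$. Here $\theta\in\mathbb R^K$ lists the potential outcomes, and $V$ is a known function of the random assignment. Let $O\subseteq[K]$ be the random set of observed indices, so that $V_k=0$ when $k\notin O$. Write
$$A=\operatorname{Cov}(V),\qquad a_k=A_{kk},\qquad \mu=\mathrm E[V],\qquad \pi_k=\Pr(k\in O).$$
Then $n^2\operatorname{Var}(\hat\tau)=\theta^\top A\theta$. We discard indices with $a_k=0$, which do not affect the variance. All remaining $\pi_k$ are positive.

The unobservable pairs $\Omega=\{(k,\ell):\Pr(k,\ell\in O)=0\}$ are the edges of a simple graph on $[K]$, the *conflict graph*. Its maximum degree is $\Delta$, and we assume $\Delta\ge1$. Because $V_kV_\ell=0$ on every edge,
$$A_{k\ell}=-\mu_k\mu_\ell\qquad\text{for all }(k,\ell)\in\Omega.\tag{1}$$

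A symmetric matrix $B$ is a *valid bound* if $B\succeq A$ and $B$ vanishes on $\Omega$. In that case, $n^{-2}\theta^\top B\theta$ has an unbiased estimator, which is conservative for the variance. The *slack* is $S=B-A$. A valid bound is *admissible* if no other valid bound lies below it in the Loewner order $\preceq$.

We write $\langle X,Y\rangle=\operatorname{tr}(XY)$, use $\circ$ for the entrywise product, and let $J$ be the all-ones matrix. The Schatten norm $\|X\|_p$ is the $\ell_p$ norm of the singular values of $X$. The Ky Fan norm $\|X\|_{(r)}$ is the sum of the $r$ largest ones.

### 4.2 Inflation Factors

**Definition 1.** The *average*, *worst-case* and *overall inflation* of a positive semidefinite matrix $B$ are
$$\alpha(B)=\frac{\operatorname{tr}B}{\operatorname{tr}A},\qquad \beta(B)=\frac{\|B\|_\infty}{\|A\|_\infty},\qquad \rho(B)=\max_{1\le r\le K}\frac{\|B\|_{(r)}}{\|A\|_{(r)}}.$$

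The first factor compares the averages of the bound and the variance over the unit sphere, and the second compares their maxima. By Fan's dominance theorem (Bhatia, 1997, Theorem IV.2.2), $\rho(B)$ is the smallest number such that $\|B\|\le\rho(B)\|A\|$ for every unitarily invariant norm. Every valid bound has norm at least $\|A\|$. A valid $B$ therefore solves all the norm programs of HMS to within the factor $\rho(B)$.

Overall inflation also has an interpretation in terms of working models. Suppose $\theta$ has second moment matrix $W$. The maximum of $\langle B,QWQ^\top\rangle$ over orthogonal matrices $Q$ is a nonnegative combination of Ky Fan norms of $B$. Hence
$$\langle B,W\rangle\le\rho(B)\max_Q\,\langle A,QWQ^\top\rangle.\tag{2}$$
The expected bound is thus at most $\rho(B)$ times the expected variance under the least favorable rotation of the model.

### 4.3 When Inflation Is Small

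Neither extreme preference is costly by itself. Proofs of all results are in the supplement.

**Proposition 1.** *In every experiment:*

*(a) some valid bound has $\beta=1$;*

*(b) some valid bound has $\alpha\le2$, and no smaller universal constant is possible;*

*(c) some valid bound has $\rho$ at most the chromatic number of the conflict graph;*

*(d) some valid bound has $\rho\le1/\min_k\pi_k$.*

Part (a) is the known operator norm bound, and (d) uses a bound of the imputation type. Part (c) gives $\rho\le2$ for the global treatment effect under a Bernoulli design, since all conflicts there join a treated exposure to a control exposure. For a general conflict graph, it gives only $\rho\le\Delta+1$.

Standard bounds can be this large. Suppose clusters of size $\Delta$ are assigned by independent fair coins and the Horvitz–Thompson estimator is used. Then the Aronow–Samii bound has $\alpha=\Delta+1$, and the operator norm bound has $\alpha=2\Delta$.

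## 5 Constructing Bounds for All Risk Preferences

### 5.1 The Cube-Root Guarantee

**Theorem 1.** *For every design, exposure mapping and linear estimator, there is an admissible bound $B$ with*
$$\rho(B)\le10+13\Delta^{1/3}\le23\Delta^{1/3}.$$

The construction separates the potential outcomes by how heavily they load on the large eigenvalues of $A$. When the load is light, identity (1) lets us cancel its unobservable entries cheaply with an entrywise product. For the heavy outcomes, we cancel the unobservable entries with the adjacency matrix of the conflict graph. This can create large eigenvalues in the bound. However, the heavy loads certify that $A$ has enough large eigenvalues to pay for them. The costs balance at $\Delta^{1/3}$.

An experimenter need not use this particular construction. For $\varepsilon>0$, the objective
$$g(S)=\rho(A+S)+\varepsilon\,\alpha(A+S)$$
is convex and strictly monotone on positive semidefinite slack matrices. Used in the OPT-VB program of HMS, it returns an admissible bound. Because $\alpha\le\rho$, the overall inflation of that bound is within a factor $1+\varepsilon$ of the smallest possible in the experiment at hand.

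### 5.2 The Exponent Cannot Be Improved

**Theorem 2.** *Let $q\ge4$ be a power of two. There is an experiment with $n=q^3$ units, no interference and $\Delta=q(q-1)^2/2+1$ in which the Horvitz–Thompson estimator of the average treatment effect has the following properties. One valid bound has $\alpha\le1+2/(q-1)$, and another has $\beta=1$. Every valid bound satisfies*
$$\alpha(B)+\beta(B)\ge q-1\ge\Delta^{1/3}.$$

Together, the theorems show that the largest unavoidable overall inflation, among experiments with conflict degree at most $\Delta$, is $\Theta(\Delta^{1/3})$. The same is true if each norm of the bound is compared with its own optimum instead of the norm of $A$.

The obstruction does not vanish in large samples. In a union of independent copies of the experiment, $\Delta$ is unchanged and each diagonal block of a valid bound is valid. The inequality therefore persists.

The guarantee (2) cannot be improved by leaving the class of quadratic bounds either.

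**Proposition 2.** *In the experiment of Theorem 2, there is a covariance matrix $W$, describing independent noise plus a random constant treatment effect, with the following property. Let $\hat v$ be any measurable function of the observed data that is integrable when $\theta\sim\mathcal N(0,W)$ and satisfies $\mathrm E[\hat v]\ge\operatorname{Var}(\hat\tau)$ for all $\theta$. Then*
$$\mathrm E_{\theta\sim\mathcal N(0,W)}\mathrm E[\hat v]\ \ge\ \frac{\Delta^{1/3}}2\,\max_Q\ \mathrm E_{\theta\sim\mathcal N(0,QWQ^\top)}\operatorname{Var}(\hat\tau).$$

### 5.3 Putting the Worst Case First

An experimenter may want the bound to retain the worst-case convergence rate of the variance. This requires $\beta$ to stay bounded, and it raises the cost on average.

**Theorem 3.** *(a) In every experiment, and for every $b\in[1,\Delta^{1/3}]$, some admissible bound has*
$$\beta\le40b\qquad\text{and}\qquad\alpha\le40\sqrt{\Delta/b}.$$

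*(b) For every $b\ge1$, there are experiments without interference and with arbitrarily large $\Delta$ in which every valid bound with $\beta\le b$ has $\alpha\ge\sqrt\Delta/(12b)$.*

Thus, under any fixed cap of at least 40 on worst-case inflation, the sharp order of the average inflation is $\Delta^{1/2}$.

## 6 Norm Objectives as Compromises

An intermediate Schatten norm, such as the Frobenius norm, is a natural candidate for a compromise. Our first observation is that the universal constants in Proposition 1(a) and (b) do not interpolate.

**Proposition 3.** *For each $p\in(3/2,\infty)$, the ratio $\min_B\|B\|_p/\|A\|_p$, with the minimum over valid bounds, is unbounded over experiments.*

The second is that a Schatten objective can miss a good compromise that is available. Let $B_p$ denote a valid bound with the smallest Schatten $p$-norm.

**Theorem 4.** *For every prime power $q$, there are two network experiments with $\Delta=q+1$, each of which has a valid bound with $\rho\le2$, such that:*

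*(a) in the first, $\beta(B_p)\ge\sqrt\Delta/5$ for all $1\le p\le2$;*

*(b) in the second, $\alpha(B_p)\ge\sqrt\Delta/4$ for all $2\le p<\infty$.*

*The first experiment has a Bernoulli design. In it, the Aronow–Samii bound is at most three times the variance for every $\theta$. For constant $\theta$, each $B_p$ with $p\le2$ is at least $\sqrt\Delta/3$ times the variance.*

No finite $p$ therefore achieves the guarantee of Theorem 1. The last part also shows that an optimized, admissible bound can be arbitrarily worse than the Aronow–Samii bound when all units have the same potential outcome.

## 7 Numerical Illustration

Table 1 reports inflation factors in the experiment of Theorem 2. They are calculated from the closed forms in Section S1.3 and involve no simulation.

**Table 1.** Inflation factors for $q=8$ ($n=512$) and $q=32$ ($n=32{,}768$).

| Bound | $\alpha$, $q=8$ | $\beta$, $q=8$ | $\alpha$, $q=32$ | $\beta$, $q=32$ |
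|---|---:|---:|---:|---:|
| Second moment | 1.28 | 19.6 | 1.06 | 67.9 |
| Operator norm | 14.6 | 1 | 62.2 | 1 |
| Aronow–Samii | 28.7 | 7.5 | 496.5 | 31.9 |

By Theorem 2 and Proposition 1(d), the best overall inflation lies between $(q-1)/2$ and $q$. These intervals are $[3.5,8]$ and $[15.5,32]$. The constant in Theorem 1 is loose here, which is a reason to solve the convex program in applications.

## 8 Concluding Remarks

Risk preferences over variance bounds can conflict without limit, but the conflict grows only as the cube root of the conflict degree. It stays bounded when exposure probabilities are bounded away from zero or the conflict graph has bounded chromatic number.

Our results concern the expectations of variance estimators and do not address their sampling variability. We have also determined only two points on the frontier between average and worst-case inflation. Both satisfy $\alpha^2\beta\asymp\Delta$, and we do not know whether this relation describes the whole frontier. Nor do we know whether Proposition 3 extends to $1<p\le3/2$.

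## References

Aronow, P. M., & Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 11, 1912–1947.

Azar, Y., Epstein, L., Richter, Y., & Woeginger, G. J. (2004). All-norm approximation algorithms. *Journal of Algorithms*, 52, 120–133.

Balla, I. (2021). Equiangular lines via matrix projection. arXiv:2110.15842.

Bapat, R. B., & Sunder, V. S. (1985). On majorization and Schur products. *Linear Algebra and its Applications*, 72, 107–117.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bush, K. A. (1952). Orthogonal arrays of index unity. *Annals of Mathematical Statistics*, 23, 426–434.

Calderbank, R., & Kantor, W. M. (1986). The geometry of two-weight codes. *Bulletin of the London Mathematical Society*, 18, 97–122.

Chattopadhyay, A., & Imbens, G. W. (2024). Neymanian inference in randomized experiments. arXiv:2409.12498.

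Denniston, R. H. F. (1969). Some maximal arcs in finite projective planes. *Journal of Combinatorial Theory*, 6, 317–319.

Gao, M., & Ding, P. (2023). Causal inference in network experiments: Regression-based analysis and design-based properties. arXiv:2309.07476.

Harshaw, C., Middleton, J., & Sävje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

Kandiros, V., Pipis, C., Daskalakis, C., & Harshaw, C. (2024). The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

Klosin, S., & Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

Mukerjee, R., Dasgupta, T., & Rubin, D. B. (2018). Using standard tools from finite population sampling to improve causal inference for complex experiments. *Journal of the American Statistical Association*, 113, 868–881.

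Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statistical Science*, 5 (1990), 465–472.

Park, B., & Wager, S. (2026). Neyman jackknife: Design-based variance estimation for causal inference under interference. arXiv:2604.24017.

Pisier, G. (1992). Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific Journal of Mathematics*, 155, 341–368.

Räty, E., Sudakov, B., & Tomon, I. (2023). Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

---

# Supplement

## S1 Auxiliary Results

Write $A=\sum_j\lambda_j\eta_j\eta_j^\top$ with orthonormal $\eta_j$ and $\lambda_1\ge\dots\ge\lambda_K$. Let $D_x$ be the diagonal matrix with diagonal $x$. A symmetric matrix has spectral positive and negative parts $X=X_+-X_-$. For $C\subseteq[K]$, let $X[C]$ be $X$ with the rows and columns outside $C$ set to zero. A *bound on $C$* is a matrix $B=B[C]$ that satisfies $B\succeq A[C]$ and vanishes on $\Omega$.

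On positive semidefinite matrices, $\alpha$, $\beta$ and $\rho$ are homogeneous, subadditive and monotone in the Loewner order. We use these facts and the Schur product theorem without comment.

### S1.1 Basic Operations

Part (i) of the first lemma is standard (Bapat and Sunder, 1985).

**Lemma S1.** *(i) If $\Gamma\succeq0$, then $\rho(A\circ\Gamma)\le\max_k\Gamma_{kk}$. In particular, $\rho(D_a)\le1$ and $\rho(A[C])\le1$.*

*(ii) If $C_1,\dots,C_c$ partition $[K]$ and $B_i$ is a bound on $C_i$, then $c\sum_iB_i$ is valid.*

*(iii) Every valid bound lies above an admissible bound.*

*Proof.* (i) By scaling $\Gamma$ and increasing its diagonal, we may assume that its diagonal entries equal one. Let $P$ be an orthogonal projection of rank $r$. Then $0\preceq P\circ\Gamma\preceq I$ and $\operatorname{tr}(P\circ\Gamma)=r$. Hence $\langle A\circ\Gamma,P\rangle=\langle A,P\circ\Gamma\rangle\le\|A\|_{(r)}$. Now maximize over $P$.

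(ii) The Cauchy–Schwarz inequality gives $A\preceq c\sum_iA[C_i]$.

(iii) Minimize the trace over the compact set of valid bounds below the given one. Any minimizer is admissible. ∎

### S1.2 Light and Heavy Outcomes

Fix $t\ge1$. Let $F$ be the matrix whose $k$th column is $(A+ta_kI)^{-1}A^{3/2}e_k$, and set $H=F^\top F$. Define the *light* and *heavy* indices by
$$L=\{k:H_{kk}\le t\mu_k^2\},\qquad U=[K]\setminus L.$$

**Lemma S2.** *We have $0<H_{kk}\le a_k$ for all $k$, and*
$$A\preceq2H+\tfrac t2D_a,\qquad H\preceq2A+\tfrac t2D_a.\tag{S1}$$
*Every $k\in U$ satisfies*
$$\sum_{j:\ \lambda_j>t^2\mu_k^2}\lambda_j\eta_j(k)^2>\tfrac34t\mu_k^2.\tag{S2}$$
*In particular, $t\mu_k^2<a_k$ and $t^2\mu_k^2<\lambda_1$ for $k\in U$.*

*Proof.* Put $T=tD_a$ and $R=A^{1/2}-F$. The $k$th column of $R$ is $ta_k(A+ta_kI)^{-1}A^{1/2}e_k$, so
$$R=\int_0^\infty A^{1/2}e^{-uA}e^{-uT}T\,du.$$
For a unit vector $x$ and any $\theta$, the Cauchy–Schwarz inequality gives
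$$(x^\top R\theta)^2\le\int_0^\infty\|A^{1/2}e^{-uA}x\|^2du\int_0^\infty\|e^{-uT}T\theta\|^2du\le\tfrac12\cdot\tfrac12\,\theta^\top T\theta.$$
Thus $R^\top R\preceq T/4$. Applying $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ to $A^{1/2}\theta=F\theta+R\theta$ and to $F\theta=A^{1/2}\theta-R\theta$ proves (S1).

Next,
$$H_{kk}=\sum_j\lambda_j\eta_j(k)^2\Big(\frac{\lambda_j}{\lambda_j+ta_k}\Big)^2,\qquad a_k=\sum_j\lambda_j\eta_j(k)^2.$$
This gives $0<H_{kk}\le a_k$. The squared fraction is at most $\min\{1,\lambda_j/(4ta_k)\}$. The terms with $\lambda_j\le t^2\mu_k^2$ therefore contribute at most $t\mu_k^2/4$ to $H_{kk}$, which proves (S2). The last two claims follow because $t\mu_k^2<H_{kk}\le a_k$ and the sum in (S2) is nonempty. ∎

**Lemma S3.** *Suppose $b=\Delta/t^2\ge1$. There is a bound $B_U$ on $U$ with*
$$\rho(B_U)\le1+t+2b\qquad\text{and}\qquad\beta(B_U)\le2+\tfrac54b.$$

*Proof.* Let $N$ be the adjacency matrix of the conflict graph induced on $U$, padded with zeros. Let $P$ and $G$ be the positive and negative parts of $N+t^2I[U]$, and define
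$$B_U=A[U]+A\circ G+D_\mu PD_\mu.$$
Then $B_U\succeq A[U]$. On an edge within $U$, we have $P_{k\ell}-G_{k\ell}=1$. By (1), the corresponding entry of $B_U$ is $\mu_k\mu_\ell(-1-G_{k\ell}+P_{k\ell})=0$. So $B_U$ is a bound on $U$.

Since $P\preceq t^2I[U]+N_+$,
$$B_U\preceq A[U]+A\circ G+t^2D_\mu^2[U]+D_\mu N_+D_\mu.$$
The first term has $\rho\le1$. For the second, the scalar inequality $(x+t^2)_-\le x^2/(4t^2)$ gives $G_{kk}\le(N^2)_{kk}/(4t^2)\le b/4$. Hence $\rho(A\circ G)\le b/4$. By Lemma S2, the third term lies below both $tD_a$ and $\lambda_1I$, so it has $\rho\le t$ and $\beta\le1$. The fourth has $\beta\le b$, because $\|N_+\|_\infty\le\Delta$ and $\mu_k^2<\lambda_1/t^2$ on $U$.

It remains to bound the other Ky Fan norms of the fourth term. Fix $r$, and split $U$ into $U_1=\{k\in U:t^2\mu_k^2\ge\lambda_r\}$ and $U_2=U\setminus U_1$. The matrix $D_\mu N_+D_\mu$ has the same eigenvalues as $X_1+X_2$, where
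$$X_i=N_+^{1/2}D_\mu^2[U_i]N_+^{1/2}.$$
By the definition of $U_2$,
$$\|X_2\|_{(r)}\le r\Delta\lambda_r/t^2\le b\|A\|_{(r)}.$$
Because $N$ has zero diagonal, $(N_+)_{kk}=|N|_{kk}/2\le\sqrt{(N^2)_{kk}}/2\le\sqrt\Delta/2$. For $k\in U_1$, the sum in (S2) involves only indices $j<r$. Therefore
$$\operatorname{tr}X_1\le\frac{\sqrt\Delta}2\sum_{k\in U_1}\mu_k^2\le\frac{2\sqrt\Delta}{3t}\sum_{j<r}\lambda_j\sum_k\eta_j(k)^2\le\tfrac23\sqrt b\,\|A\|_{(r)}.$$
Adding the four terms gives $\rho(B_U)\le1+b/4+t+b+\frac23\sqrt b\le1+t+2b$ and $\beta(B_U)\le1+b/4+1+b$. ∎

### S1.3 Cross-Classified Designs

Let $q\ge3$ be a prime power, and identify the $n$ units with a vector space over $\mathbb F_q$. Let $\Xi$ be a set of $m$ nonzero linear functionals, no two proportional. Suppose each nonzero vector is annihilated by either none or exactly $h$ of them, where $1\le h<m$.

The design draws $\xi\in\Xi$ and $y\in\mathbb F_q$ independently and uniformly, and treats the units $i$ with $\xi(i)=y$. There is no interference. With treatment indicators $Z_i$, the Horvitz–Thompson coefficients are $qZ_i$ for treated outcomes and $-q(1-Z_i)/(q-1)$ for control outcomes.

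Let $N$ be the $n\times n$ adjacency matrix of the pairs of units that are never treated together. Put
$$\sigma=\frac mh-1,\qquad d=\sigma+n\Big(1-\frac m{hq}\Big),\qquad\gamma=1+\frac1{(q-1)^2},$$
and assume $d>0$.

**Lemma S4.** *The matrix $A$ has $m(q-1)$ nonzero eigenvalues, all equal to $\gamma n/m$. Furthermore, $N$ is $d$-regular, $\Delta=d+1$, and*
$$N\preceq\sigma I+dJ/n.\tag{S3}$$
*If $B$ is valid and $S_1$ is the block of its slack indexed by treated outcomes, then*
$$dn\le\sigma\operatorname{tr}S_1+d\,\|S_1\|_\infty,\tag{S4}$$
$$\frac1\gamma\le\frac{\sigma(q-1)}d\big(\alpha(B)-1\big)+\frac{\beta(B)}m.\tag{S5}$$

*Proof.* Let $M_{ij}$ count the $\xi\in\Xi$ with $\xi(i)=\xi(j)$. Let $P_\xi$ be the orthogonal projection that averages over the level sets of $\xi$. Then $M=(n/q)\sum_\xi P_\xi$, and
$$C:=\operatorname{Cov}(qZ)=\frac qmM-J=\frac nm\sum_\xi(P_\xi-J/n).$$
Distinct members of $\Xi$ are linearly independent, so $P_\xi P_{\xi'}=J/n$. The summands are thus mutually orthogonal projections of rank $q-1$. The claim about eigenvalues follows from $A=uu^\top\otimes C$, where $u=(1,1/(q-1))^\top$.

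The matrix $M$ has diagonal $m$ and off-diagonal entries in $\{0,h\}$. Hence
$$N=J-\frac Mh+\sigma I=\sigma I+\frac{d-\sigma}nJ-\frac m{hq}C.$$
Since $C\succeq0$ and $C\mathbf 1=0$, this proves (S3) and shows that $N$ is $d$-regular.

Two distinct units can receive opposite treatments, in either order, because $h<m$. They can both be untreated because $q\ge3$. The only other conflicts are therefore between the two outcomes of one unit, so $\Delta=d+1$.

By (1), $S_1$ equals one on the edges of $N$, so $\langle S_1,N\rangle=dn$. Taking the inner product of (S3) with $S_1\succeq0$ gives (S4). Finally, $\operatorname{tr}S_1\le(\alpha(B)-1)\gamma n(q-1)$ and $\|S_1\|_\infty\le\beta(B)\gamma n/m$, which gives (S5). ∎

## S2 Proofs

### S2.1 Theorem 1: The Cube-Root Guarantee

Take $t=\Delta^{1/3}$ in Section S1.2, so that $b=t$. For $k\in L$, we have $0<H_{kk}\le t\mu_k^2$, and thus $\mu_k\ne0$. Set $\Gamma_{k\ell}=H_{k\ell}/(\mu_k\mu_\ell)$ on $L\times L$ and zero elsewhere. Then $\Gamma\succeq0$, and its diagonal entries are at most $t$. Define
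$$B_L=\tfrac t2D_a[L]+2H[L]+2A\circ\Gamma.$$
By (1), the last two terms cancel on $\Omega$. By (S1), $B_L\succeq A[L]$. So $B_L$ is a bound on $L$. Lemma S1(i) and the second inequality in (S1) give
$$\rho(B_L)\le\tfrac t2+2\big(2+\tfrac t2\big)+2t=4+\tfrac72t.$$
Lemma S3 gives $\rho(B_U)\le1+3t$. By Lemma S1(ii), the matrix $2(B_L+B_U)$ is valid, and its overall inflation is at most $10+13t$. Lemma S1(iii) provides an admissible bound below it. ∎

### S2.2 Theorem 2: Optimality of the Exponent

Use the design of Section S1.3 on $\mathbb F_q^3$. Let $\Xi$ consist of the $q+2$ functionals
$$i\mapsto i_1,\qquad i\mapsto i_2,\qquad i\mapsto i_1x^2+i_2x+i_3\quad(x\in\mathbb F_q).$$
This is the classical hyperoval. No two members are proportional. To see that $h=2$, consider a nonzero $i$.

- If $i_1,i_2\ne0$, the map $x\mapsto x+i_2/i_1$ pairs the roots of the polynomial, so it has zero or two roots.
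- If exactly one of $i_1,i_2$ vanishes, the polynomial has exactly one root, since squaring is a bijection in characteristic two.
- If both vanish, the polynomial has no root.

In each case, zero or two members of $\Xi$ annihilate $i$.

Hence $\sigma=q/2$ and $d=q(q-1)^2/2$. Inequality (S5) becomes
$$\frac1\gamma\le\frac{\alpha-1}{q-1}+\frac\beta{q+2}.$$
It follows that $\alpha-1+\beta\ge(q-1)/\gamma\ge q-2$. Also, $\Delta=d+1\le(q-1)^3$ for $q\ge4$.

The valid bound $A+\mu\mu^\top=\mathrm E[VV^\top]$ has $\alpha=1+2/(\gamma(q-1))$. The valid bound $\lambda_1I$ has $\beta=1$. ∎

### S2.3 Theorem 3: Putting the Worst Case First

(a) Take $t=\sqrt{\Delta/b}$, so that $t\ge b\ge1$. Split the light indices into $L_1=\{k\in L:ta_k>\lambda_1\}$ and $L_0=L\setminus L_1$. The matrix $\lambda_1I[L_1]$ is a bound on $L_1$ with diagonal entries at most $ta_k$.

For $L_0$, put $H_0=H[L_0]$ and $\kappa=\frac52\lambda_1$. By (S1), $H_0\preceq\kappa I$. Let $w_k=\mathbf 1[k\in O]/\pi_k$, so that $\mathrm E[D_w]=I$, and define
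$$T=\tfrac12\big(I+\kappa^{-1}H_0^{1/2}D_wH_0^{1/2}\big),\qquad\tilde H=\mathrm E\big[D_wH_0^{1/2}T^{-1}H_0^{1/2}D_w\big].$$
The matrix $\tilde H$ is supported on $L_0\times L_0$ and vanishes on $\Omega$. We need three further properties.

First, $\tilde H\succeq H_0$. To see this, fix $\theta$, and put $X=H_0^{1/2}D_w\theta$ and $x=\mathrm E[X]=H_0^{1/2}\theta$. Take expectations in $X^\top T^{-1}X\ge2x^\top X-x^\top Tx$, and use $\mathrm E[T]\preceq I$.

Second, $\tilde H\preceq2\kappa I$. Indeed, every matrix $Y$ satisfies $Y(I+\kappa^{-1}Y^\top Y)^{-1}Y^\top\preceq\kappa I$. With $Y=D_w^{1/2}H_0^{1/2}$, this gives $\tilde H\preceq2\kappa\,\mathrm E[D_w]$.

Third, $\tilde H_{kk}\le4ta_k$. The Cauchy–Schwarz inequality gives $\mu_k^2\le\pi_k(a_k+\mu_k^2)$, or equivalently $\mu_k^2(1-\pi_k)/\pi_k\le a_k$. Since $T^{-1}\preceq2I$, each $k\in L_0$ satisfies
$$\tilde H_{kk}\le\frac{2H_{kk}}{\pi_k}=2H_{kk}+2H_{kk}\frac{1-\pi_k}{\pi_k}\le2a_k+2ta_k\le4ta_k.$$

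By (S1) and these properties, $B_0=\frac t2D_a[L_0]+2\tilde H$ is a bound on $L_0$. Its operator norm is at most $10.5\lambda_1$, and its diagonal entries are at most $8.5ta_k$. The matrix $B=3(B_0+\lambda_1I[L_1]+B_U)$ is valid and block diagonal. By Lemma S3,
$$\beta(B)\le3\max\{10.5,\ 2+\tfrac54b\}\le40b,\qquad\alpha(B)\le3(8.5t+1+t+2b)\le40t.$$
Lemma S1(iii) provides an admissible bound below $B$.

(b) Let $m=\lceil3b\rceil$, and let $q\ge2m$ be a prime power. Take any $m$ pairwise nonproportional nonzero functionals on $\mathbb F_q^2$. Each nonzero vector is annihilated by at most one of them. So $h=1$, $\sigma=m-1\le3b$ and $d=(q-1)(q+1-m)$. If $\beta\le b$, then (S5) gives
$$\frac56\le\frac1\gamma\le\frac{6b}q\,\alpha+\frac13.$$
Thus $\alpha\ge q/(12b)$. Finally, $\Delta=d+1$ is at most $q^2$ and tends to infinity with $q$. ∎

### S2.4 Theorem 4: Schatten Objectives

**The experiments.** Put $d=q+1$ and $v=q^2+q+1$. The units are the $v$ points and $v$ lines of a projective plane of order $q$, and the network joins incident pairs. Its adjacency matrix $N$ satisfies $N^2=qI+(J_v\oplus J_v)$. The eigenvalues of $N$ are $\pm d$, each simple, and $\pm\sqrt q$, each of multiplicity $v-1$. The polynomials in $N$ are exactly the linear combinations of $I$, $N$, $J_v\oplus J_v$ and $J$. In particular, each is constant on the edges.

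A unit is exposed if it is treated and has no treated neighbor. We use the Horvitz–Thompson estimator of the mean outcome under this exposure, so $\mu=\mathbf 1$. The first design treats units independently with probability $1/(d+1)$. The second, with probability $1/3$ each, treats exactly the points, treats exactly the lines, or runs the first design. Under both designs, the conflict graph is the network itself. It is bipartite, so Proposition 1(c) gives a bound with $\rho\le2$.

Under the first design, the exposure probability $\pi$ satisfies $1/\pi=(d+1)(1+1/d)^d$. As $d\ge3$, this gives $2d\le1/\pi-2\le3d$. An off-diagonal entry of $A$ is $-1$ for adjacent units, $1/d$ for units on the same side, and zero otherwise. Thus
$$A=(1/\pi-2)I-N+N^2/d.$$
Consequently, $dI\preceq A\preceq5dI$, and the eigenvalue of $A$ on constant vectors is at most $3d$. The Aronow–Samii slack is $dI+N\preceq2dI\preceq2A$, which proves the claim about that bound.

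Under the second design, $A$ is again a polynomial in $N$. All exposure probabilities are at least $1/3$, so $\operatorname{tr}A\le4v$.

**The minimizers.** Let $1<p<\infty$, and write $A=\phi(N)$ under either design. For $y\ge0$, define $B=f(N)$, where
$$f(x)=\max\{\phi(x),\ (yx_+)^{1/(p-1)}\}.$$
The quantity $\langle B,N\rangle$ is continuous in $y$, is negative at zero and tends to infinity. Choose $y$ so that it vanishes. Since $B\succeq A$ and $B$ is constant on the edges, $B$ is then valid.

The matrix $\Lambda=B^{p-1}-yN$ satisfies $\Lambda\succeq0$ and $\Lambda(B-A)=0$. For every valid $B'$,
$$\langle B^{p-1},B'-B\rangle=\langle\Lambda,B'-B\rangle=\langle\Lambda,B'-A\rangle\ge0.$$
The function $X\mapsto\operatorname{tr}X^p$ is strictly convex on positive semidefinite matrices, with gradient $pX^{p-1}$. Hence $B$ is the unique minimizer $B_p$.

Let $s=f-\phi$, which vanishes at the negative eigenvalues of $N$. The slack equals one on the edges, so
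$$d\,s(d)+(v-1)\sqrt q\,s(\sqrt q)=2vd.\tag{S6}$$

**Part (a).** Let $1<p\le2$. If $s(\sqrt q)=0$, then (S6) gives $f(d)\ge2v\ge d^{3/2}$. Otherwise, $f(\sqrt q)=(y\sqrt q)^{1/(p-1)}$, and
$$f(d)\ge(d/\sqrt q)^{1/(p-1)}f(\sqrt q)\ge\sqrt d\cdot d.$$
For $p=1$, every valid slack satisfies $2vd=\langle S,N\rangle\le d\operatorname{tr}S$. Equality forces the range of $S$ to lie in the top eigenspace of $N$, so $S=J$ is the unique minimizer.

In all cases, $B_p$ has an eigenvalue of at least $d^{3/2}$ on constant vectors. Dividing by $5d$ and by $3d$ gives the two claims about $B_p$.

**Part (b).** Let $p\ge2$. One of the terms on the left of (S6) is at least $vd$. If it is the second, then $\operatorname{tr}B_p\ge vd/\sqrt q\ge v\sqrt d$. If it is the first, then $f(d)=(yd)^{1/(p-1)}\ge v$, and therefore $f(\sqrt q)\ge v\sqrt q/d$. Since $v-1=qd$, we get $\operatorname{tr}B_p\ge vq^{3/2}\ge v\sqrt d$. Dividing by $\operatorname{tr}A\le4v$ completes the proof. ∎

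### S2.5 Proposition 1: Small Inflation

(a) Take $B=\lambda_1I$.

(b) Let $(V',O')$ be an independent copy of $(V,O)$. Set $X_k=V_k+V_k'$ if $k$ lies in exactly one of $O$ and $O'$, and $X_k=0$ otherwise. Define $S=\frac12\mathrm E[XX^\top]$. Since $|X_k|\le|V_k-V_k'|$, we have $S_{kk}\le a_k$.

Let $(k,\ell)\in\Omega$. If $V_kV_\ell'\ne0$, then $k\in O\setminus O'$ and $\ell\in O'\setminus O$. The same holds with the copies exchanged. Since $V_kV_\ell=V_k'V_\ell'=0$, it follows that $X_kX_\ell=V_kV_\ell'+V_k'V_\ell$. Thus $S_{k\ell}=\mu_k\mu_\ell$, and $A+S$ is valid with $\alpha\le2$.

For one unit assigned by a fair coin, the Horvitz–Thompson estimator has $A=J_2$. Every valid slack has off-diagonal entry $-1$, and hence trace at least two. So $\alpha\ge2$.

(c) Given a proper coloring with $c$ classes $C_i$, each $A[C_i]$ is a bound on $C_i$. By Lemma S1, $c\sum_iA[C_i]$ is valid and has $\rho\le c$.

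(d) Let $w_k=\mathbf 1[k\in O]/\pi_k$ and $\Gamma=\mathrm E[ww^\top]$. This matrix vanishes on $\Omega$, satisfies $\Gamma\succeq J$, and has diagonal entries $1/\pi_k$. So $A\circ\Gamma$ is valid, and Lemma S1(i) applies. ∎

### S2.6 Proposition 2: Arbitrary Variance Estimators

Use the experiment of Section S2.2. Embed the $n\times n$ matrices $N$ and $J$ in the block of treated outcomes, and put
$$W=\sigma I_{2n}+dJ/n,\qquad W'=W-N.$$
By (S3), $W'\succeq0$. The two matrices agree on $O\times O$ for every possible observed set $O$. If $\theta$ is drawn independently of the assignment, the data therefore have the same distribution under $\mathcal N(0,W)$ and $\mathcal N(0,W')$. Conservativeness gives
$$n^2\,\mathrm E_W\mathrm E[\hat v]=n^2\,\mathrm E_{W'}\mathrm E[\hat v]\ge\langle A,W'\rangle\ge-\langle A,N\rangle=dn.$$
On the other hand, for $q\ge4$,
$$\max_Q\langle A,QWQ^\top\rangle=\sigma\operatorname{tr}A+d\lambda_1=\gamma dn\Big(\frac1{q-1}+\frac1{q+2}\Big)\le\frac{2dn}{q-1}.$$
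The result follows from $q-1\ge\Delta^{1/3}$. ∎

### S2.7 Proposition 3: Intermediate Norms

Denniston (1969) proves the following. If $q$ and $h$ are powers of two with $2\le h<q$, the projective plane over $\mathbb F_q$ contains a set of $m=qh-q+h$ points that meets every line in zero or $h$ points. Regarding these points as functionals on $\mathbb F_q^3$ gives a design as in Section S1.3, with $n=q^3$.

Fix a power of two $c\ge2$, and take $h=q/c$ for large $q$. Then
$$\sigma\le q,\qquad d\ge cq^2/2,\qquad q^2/(2c)\le m\le q^2/c.$$
Inequality (S4) and Hölder's inequality give $dn\le(\sigma n^{1-1/p}+d)\|S_1\|_p$. Together with the eigenvalues in Lemma S4, this shows that every valid $B$ satisfies
$$\|B\|_p\ge\frac n{1+2q^{2-3/p}/c},\qquad\text{while}\qquad\|A\|_p\le4n\,c^{1-1/p}q^{3/p-2}.$$
When $p>3/2$, the ratio of these two expressions tends to $c^{1/p}/8$ as $q\to\infty$. Since $c$ can be arbitrarily large, the proposition follows. ∎
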